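\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Loss}{\mathsf{AppLoss}}
\newcommand{\Hor}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\title{A Dichotomy for High-Dimensional Blackwell Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which vector-valued games can be approached, at fixed accuracy,
in a number of rounds polylogarithmic in their size. For every bounded
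biaffine payoff in any normed space, one of two things happens. Either every
approachable convex target in every subgame with $n$ actions and $n$ outcomes
can be approached in $(\log n)^{O(1)}$ rounds, or for every $n$ some such
target requires $\Omega(n)$ rounds. No intermediate growth occurs.

The fast case holds exactly when at least one of three conditions does: the
payoffs obey a law of large numbers for each fixed action; they obey one for
each fixed outcome; or their scalar projections contain no long threshold
pattern. Under the third condition, a dyadic form of the harmonic algorithm
of Fishelson and Mohri succeeds. For the first two, we give algorithms that
treat adversarial outcomes at separated time scales as independent samples.
If all three fail, the game contains one explicit guessing game. This
answers, in the worst case over targets, the question that motivated
Fishelson and Mohri. In their response formulation we obtain a trichotomy:
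the horizon is bounded, polylogarithmic, or polynomial.
\end{abstract}

\section{Introduction}

Suppose a seller posts one of $n$ prices each morning and then learns the
day's demand. At the end of the year she is judged on many averages at once:
revenue, volume, and the treatment of each group of customers. Had she known
the demand in advance, she could have met all of her goals. Can she meet them
without that knowledge? Blackwell's approachability theorem~\cite{Bla56} says
that she can, in the long run, provided the goals describe a convex set.
Regret minimization and calibration are special cases.

The long run may be very long. With $n$ actions, $n$ outcomes, and arbitrarily
many objectives, Blackwell's algorithm guarantees accuracy $\varepsilon$ after
$O(n^2/\varepsilon^2)$ rounds. Such a bound is of little use when most actions
will never be tried. For swap regret, Dagan, Daskalakis, Fishelson, and
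Golowich~\cite{DDFG24} and Peng and Rubinstein~\cite{PR24} showed that
$(\log n)^{O(1)}$ rounds suffice at every fixed accuracy.

Fishelson and Mohri~\cite{FM26} ask how far this phenomenon extends within
approachability. Their harmonic algorithm approaches every target in
$\exp(O(\psi/\varepsilon))$ rounds, where $\psi$ is a Hilbert transform norm
determined by the action and outcome sets. This settles the cases in which
$\psi$ is bounded, such as a pair of cubes. But a threshold pattern of length
$n$ in the payoff, as in posted pricing, forces $\psi=\Omega(\log n)$, and
their bound is then polynomial again. We determine when a polynomial horizon
is necessary.

\paragraph{Setting.}
A \emph{game} consists of convex sets $\cX,\cY$ and a map
$\kappa:\cX\times\cY\to E$ into a real normed space, affine in each argument,
with $\|\kappa(x,y)\|\le1$. All dimensions may be infinite. A \emph{test} is a
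functional $W\in E^*$ of norm at most one. We write $W(x,y)$ for
$W(\kappa(x,y))$.

An \emph{instance} consists of convex sets $X\subseteq\cX$ and
$Y\subseteq\cY$, a convex target $S\subseteq E$, and a response map
$b:Y\to X$ satisfying Blackwell's condition $\kappa(b(y),y)\in S$. It has
\emph{size $n$}, for $n\ge2$, if $X$ and $Y$ are polytopes with at most $n$
vertices each. On round $t$ the learner picks $x_t\in X$, and the adversary
then picks $y_t\in Y$. The loss is
\[
 \Loss_T=\dist\Bigl(\frac1T\sum_{t=1}^T\kappa(x_t,y_t),\,S\Bigr).
\]
The \emph{horizon} $\Hor(n,\varepsilon)$ is the least $T_0$ such that every
instance of size $n$ has a strategy guaranteeing $\Loss_T\le\varepsilon$ for
all $T\ge T_0$. Blackwell's Euclidean algorithm, run on the $n\times n$ matrix
of joint frequencies, gives $\Hor(n,\varepsilon)=O(n^2/\varepsilon^2)$ in
every game.

\paragraph{Our results.}
Three features of a game matter, obtained by fixing an action, an outcome, or
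a test. With independent uniform signs $\epsilon_k$, define
\[
 \alpha_J=\sup_{x,\,y_1,\dots,y_J}
   \E\Bigl\|\frac1J\sum_{k=1}^J\epsilon_k\kappa(x,y_k)\Bigr\|,
 \qquad
 \beta_J=\sup_{y,\,x_1,\dots,x_J}
   \E\Bigl\|\frac1J\sum_{k=1}^J\epsilon_k\kappa(x_k,y)\Bigr\|.
\]
These are the ordinary Rademacher averages of statistical learning. They are
nonincreasing in $J$, by averaging over the omission of one term. A
\emph{$\theta$-ladder of length $\ell$} consists of a test $W$, a number $c$,
and points $x_1,\dots,x_\ell\in\cX$, $y_1,\dots,y_\ell\in\cY$ with
\[
 W(x_j,y_i)\le c\quad(i\le j),\qquad W(x_j,y_i)\ge c+\theta\quad(i>j).
\]

\begin{theorem}[Dichotomy]\label{thm:main}
Every game satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$,
$\Hor(n,\varepsilon)\le(\log n)^{O(1)}$ as $n\to\infty$.
\item[(b)] For some $\varepsilon>0$, $\Hor(n,\varepsilon)>n/2$ for every $n$.
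\end{enumerate}
Case (a) holds if and only if at least one of these conditions holds:
\begin{enumerate}
\item[(O)] $\alpha_J\to0$;
\item[(A)] $\beta_J\to0$;
\item[(L)] for every $\theta>0$, the lengths of $\theta$-ladders are bounded.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Condition & Algorithm & Horizon at fixed accuracy\\
\midrule
(O) & predict future outcomes, then respond & at most $(\log n)^{O(1)}$\\
(A) & respond, then predict future responses & at most $(\log n)^{O(1)}$\\
(L) & harmonic averaging and replay~\cite{FM26} & bounded\\
none & Blackwell~\cite{Bla56} & between $n/2$ and $O(n^2)$\\
\bottomrule
\end{tabular}
\caption{The cases of Theorem~\ref{thm:main}. The lower bound holds for all
sufficiently small accuracies.}
\end{table}

The theorem has a quantitative form, which applies uniformly to families of
finite games. Let $D(\theta)$ be the supremum of the integers $D\ge1$ such that
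$\alpha_D\ge\theta$, $\beta_D\ge\theta$, and a $\theta$-ladder of length $D$
exists. Set $D(\theta)=0$ if there are none.

\begin{theorem}[Quantitative form]\label{thm:quant}
There is an absolute constant $c_0>0$ such that the following hold for every
game and all $\varepsilon,\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $J=D(\varepsilon/16)+1$ is finite, then
$\Hor(n,\varepsilon)\le C(J,\varepsilon)(\log n)^J$, where $C(J,\varepsilon)$
does not depend on the game.
\item[(ii)] If $N\le c_0\theta^{18}D(\theta)$, then on some instance of size
$2N$, an oblivious random adversary forces $\E\,\Loss_T\ge c_0\theta^{13}$ for
every learner and every $T\le N$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows at once. Any one of (O), (A), (L) makes every
$D(\theta)$ finite. If all three fail, monotonicity gives a single $\theta$
with $D(\theta)=\infty$.

In the response formulation of~\cite{FM26}, we show further that the horizon
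is bounded exactly when (L) holds (Theorem~\ref{thm:tri}). There, harmonic
replay achieves a dimension-free horizon whenever any algorithm does. We also
show that the exponent in (i) must in general grow linearly with $D$
(Proposition~\ref{prop:sharp}).

Like the bound of~\cite{FM26}, our classification takes the worst case over
targets. A particular target in a hard game can still be easy, and we do not
classify individual targets. In particular, we do not recover the swap regret
bounds above.

\paragraph{Why independent samples?}
It is surprising that ordinary Rademacher averages control an adversarial
problem. To see why they do, suppose the adversary follows a known random
process. An outcome $B^k$ rounds ahead carries at most $\log n$ bits. When
$B\gg\log n$, a typical stretch of $B^{k-1}$ rounds reveals almost nothing about
it. Outcomes at lags $B,B^2,\dots,B^J$ are therefore nearly independent. An
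action replayed at these lags faces what amounts to a sample of size $J$.
Section~\ref{sec:decouple} turns this intuition into a deterministic guarantee
for every sequence.

\paragraph{Why only three conditions?}
Let actions and outcomes be distributions over labels
$(i,a)\in[N]\times\{\pm1\}$. On a pair of labels, let the payoff record the
action, the outcome, and which has the larger index:
\begin{equation}\label{eq:guess}
 \kappa\bigl((j,a'),(i,a)\bigr)
 =\tfrac13\bigl(e_{j,a'},\ e_{i,a},\ \one[i>j]\bigr)\in\ell_1 .
\end{equation}
A suitable target forces the learner to guess fresh random signs for $N$
rounds. Deleting the first, second, or third component gives a game that
satisfies only (A), only (O), or only (L) as $N\to\infty$. So no condition is
redundant. Conversely, we show that any three witnesses to the failure of the
conditions, however unrelated, can be assembled into a copy of this guessing
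game.

\paragraph{Related work.}
The closest work is~\cite{FM26}. We take from it the question, the response
formulation, and the scheme of storing responses and replaying them at many
time scales. That scheme grew out of~\cite{DDFG24,PR24} and the calibration
algorithms of Peng~\cite{Pen25} and Fishelson, Golowich, Mohri, and
Schneider~\cite{FGMS25}. Tang~\cite{Tan26}, extending a simplex lower bound of
Zou, proves that the calibration rates of~\cite{FM26} are essentially optimal
on $\ell_p$ balls. Those lower bounds concern particular geometries.

Rakhlin, Sridharan, and Tewari~\cite{RST11} prove Blackwell's theorem in
Banach spaces under a martingale convergence hypothesis on the whole payoff
set. Lee, Noarov, Pai, and Roth~\cite{LNPR22} obtain horizons logarithmic in
the number of objectives. Our conditions allow infinitely many objectives and
payoff sets on which martingale averages do not converge.

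Predicting a future average by varying the time scale goes back to
Drucker~\cite{Dru13} and Qiao and Valiant~\cite{QV19,QV21}. They use one
contiguous window, whereas we control the joint behavior of several windows.
The connection between ladders and online learning is
classical~\cite{Hod97,ALMM19,JKT20,DG22}. Section~\ref{sec:ladder} combines it
with the algorithm of~\cite{FM26}.

\paragraph{Organization.}
Section~\ref{sec:decouple} proves the decoupling theorem.
Sections~\ref{sec:alg} and~\ref{sec:ladder} give the three algorithms, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:response}
treats the response formulation. Appendix~\ref{app:sharp} concerns the
exponent.

\section{Independence Across Time Scales}\label{sec:decouple}

Fix integers $J\ge1$ and $B\ge4$, and consider an auxiliary prediction problem.
On round $s\ge1$, a predictor announces distributions
$\pi_{s,1},\dots,\pi_{s,J}\in\Delta_n$. An adversary then reveals a
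distribution $z_s\in\Delta_n$ and a function $F_s:[n]^J\to\R$ that changes by
at most $2/J$ when one argument changes. When we evaluate $F_s$ at
distributions, we mean its expectation over independent draws from them.

The distribution $\pi_{s,k}$ stands in for the future average
\[
 \nu_{s,k}=B^{-k}\sum_{t\in I_k(s)}z_t,\qquad
 I_k(s)=\{s+B^k,\dots,s+2B^k-1\}.
\]
Write $\pi_s$ and $\nu_s$ for the corresponding $J$-tuples.

\begin{theorem}[Decoupling]\label{thm:decouple}
There is a deterministic predictor such that, on every transcript and for
every $T$,
\[
 \sum_{s=1}^{T-2B^J}\bigl(F_s(\nu_s)-F_s(\pi_s)\bigr)
 \le6T\sqrt{\frac{\ln n}{JB}}.
\]
\end{theorem}

\paragraph{The predictor.}
We run one copy of exponential weights for each future round $t$. It rewards
a symbol for the damage that the symbol would do to earlier predictions if it
appeared on round $t$. Define
\[
 g_{s,k}(i)=J\,F_s(\nu_{s,1},\dots,\nu_{s,k-1},\,i,\,
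                   \pi_{s,k+1},\dots,\pi_{s,J})-c_{s,k},
\]
where $c_{s,k}$ makes the minimum over $i$ zero. Then $0\le g_{s,k}\le2$, and
$g_{s,k}$ is known before round $s+2B^{k-1}$ begins.

Call $s\ge1$ a \emph{source of $t$ at level $k$} if $t\in I_k(s)$. The level
is unique. For such a source put $w_{s,t}=1/(JB^k)$ and $g_{s\to t}=g_{s,k}$.
The weights of the sources of $t$ sum to at most one. A source $r$ at level
$k$ is \emph{ready} on round $s$ if $r+2B^{k-1}\le s$. With
$\lambda=\sqrt{JB\ln n/8}$, the predictor sets
\[
 \boxed{\quad
 \pi_{s\to t}(i)\propto\exp\Bigl(\lambda
   \sum_{\substack{\text{sources $r$ of $t$}\\\text{ready on round }s}}
   w_{r,t}\,g_{r\to t}(i)\Bigr),
 \qquad
 \pi_{s,k}=B^{-k}\sum_{t\in I_k(s)}\pi_{s\to t}.\quad}
\]

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Replacing the arguments of $F_s$ one at a time gives
\begin{equation}\label{eq:hybrid}
 F_s(\nu_s)-F_s(\pi_s)
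 =\frac1J\sum_{k=1}^J\langle\nu_{s,k}-\pi_{s,k},g_{s,k}\rangle
 =\sum_t w_{s,t}\langle z_t-\pi_{s\to t},g_{s\to t}\rangle.
\end{equation}
Sum over $s\le T-2B^J$ and group the terms by $t$. Only $t\le T$ occur. Fix
one such $t$. Its terms form the regret of exponential weights with delayed
feedback against the single comparator $z_t$, and we bound it in the usual way.

\textbf{Without delay.}
For a source $s$ of $t$, define $\widetilde\pi_s$ like $\pi_{s\to t}$, but
using all sources $r\le s$. By convexity, including source $s$ increases the
logarithm of the normalizing constant by at most
$\lambda w_{s,t}\langle\widetilde\pi_s,g_{s\to t}\rangle$. This logarithm
starts at $\ln n$ and ends at or above
$\lambda\sum_sw_{s,t}\langle z_t,g_{s\to t}\rangle$. Hence
\[
 \sum_sw_{s,t}\langle z_t-\widetilde\pi_s,g_{s\to t}\rangle\le\frac{\ln n}\lambda.
\]

\textbf{The cost of delay.}
Let $s$ have level $k$. Let $r\le s$ be a source at level $k'$ that is not
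ready on round $s$. Then $k'\ge k$. If $k'>k$, we would have
\[
 B^{k'}\le t-r=(t-s)+(s-r)<2B^k+2B^{k'-1}\le4B^{k'-1},
\]
contrary to $B\ge4$. So $k'=k$. There are at most $2B^{k-1}$ such sources, of
total weight at most $2/(JB)$. Therefore
$\pi_{s\to t}\ge e^{-4\lambda/(JB)}\widetilde\pi_s$ coordinatewise, and
\[
 \langle\widetilde\pi_s-\pi_{s\to t},g_{s\to t}\rangle\le\frac{8\lambda}{JB}.
\]
The terms belonging to $t$ thus total at most
$\ln n/\lambda+8\lambda/(JB)\le6\sqrt{\ln n/(JB)}$.
\end{proof}

\section{Predicting Outcomes and Predicting Responses}\label{sec:alg}

Put $q_u=1/(JB^k)$ when $B^k\le u<2B^k$ for some $k\in[J]$, and $q_u=0$
otherwise. This is a probability distribution on lags. Up to constants, it
places harmonic weights on $J$ widely separated octaves.

\begin{theorem}\label{thm:alg}
If $Y$ is a polytope with at most $n$ vertices and $X$ is arbitrary, a
deterministic strategy guarantees, for every $T$,
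\[
 \Loss_T\le2\alpha_J+6\sqrt{\frac{\ln n}{JB}}+\frac{8B^J}T.
\]
If $X$ is a polytope with at most $n$ vertices and $Y$ is arbitrary, the same
holds with $\beta_J$ in place of $\alpha_J$.
\end{theorem}

\begin{proof}
Distance to $S$ is convex and $1$-Lipschitz, and every payoff is within
distance $2$ of $S$. In particular, we may assume $T>4B^J$. Let
$v_1,\dots,v_n$ list the vertices of the polytope. We feed a point of the
polytope to the predictor by writing it as a distribution over vertices.
Define
\[
 \widehat v_s=\frac1J\sum_{k=1}^J\sum_{i=1}^n\pi_{s,k}(i)\,v_i .
\]

\textbf{Predict, then respond.}
Suppose the polytope is $Y$. Store $b_s=b(\widehat v_s)$ and play
$x_t=\sum_uq_ub_{t-u}$, with $b_s\in X$ arbitrary for $s\le0$. Let $z_s$
represent $y_s$, and use
\[
 F_s(i_1,\dots,i_J)
 =\Bigl\|\frac1J\sum_k\kappa(b_s,v_{i_k})-\kappa(b_s,\widehat v_s)\Bigr\|.
\]
Under $\pi_s$, this is the deviation of an average of independent vectors from
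its mean. Symmetrization gives $F_s(\pi_s)\le2\alpha_J$. Put
$y_s^+=\sum_uq_uy_{s+u}$. Since $\kappa(b_s,\widehat v_s)\in S$, Jensen's
inequality gives $\dist(\kappa(b_s,y_s^+),S)\le F_s(\nu_s)$.

The sum $\sum_{t=1}^T\kappa(x_t,y_t)$ equals
$\sum_{s=1}^{T-2B^J}\kappa(b_s,y_s^+)$ plus a nonnegative combination of
payoffs of total weight $2B^J$. Theorem~\ref{thm:decouple} now gives the bound.

\textbf{Respond, then predict.}
Suppose the polytope is $X$. Put $y_t^-=\sum_uq_uy_{t-u}$, with $y_s\in Y$
arbitrary for $s\le0$, and let $z_t$ represent $b_t=b(y_t^-)$. Play
$x_s=\widehat v_s$, which predicts the responses that will later be computed
from $y_s$. After observing $y_s$, use
\[
 F_s(i_1,\dots,i_J)
 =\Bigl\|\frac1J\sum_k\kappa(v_{i_k},y_s)-\kappa(x_s,y_s)\Bigr\|.
\]
This is allowed because $F_s$ may be revealed after $\pi_s$. As before, with
$b_s^+=\sum_uq_ub_{s+u}$,
\[
 F_s(\pi_s)\le2\beta_J,\qquad
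 \|\kappa(b_s^+,y_s)-\kappa(x_s,y_s)\|\le F_s(\nu_s).
\]
So replacing $x_s$ by $b_s^+$ for all $s\le T-2B^J$ moves the average payoff
by at most $2\beta_J+6\sqrt{\ln n/(JB)}$.

In the resulting sum, group the terms $q_u\kappa(b_{s+u},y_s)$ by $t=s+u$. For
every $t$ with $2B^J\le t\le T-2B^J$, the group equals
$\kappa(b_t,y_t^-)\in S$. All other payoffs have total weight at most $4B^J$.
\end{proof}

Whenever $\min\{\alpha_J,\beta_J\}\le\varepsilon/6$, choosing
$B=\max\{4,\lceil324\ln n/(J\varepsilon^2)\rceil\}$ gives
\begin{equation}\label{eq:horizon}
 \Hor(n,\varepsilon)\le
 \Bigl\lceil\frac{24}\varepsilon
 \Bigl(4+\frac{324\ln n}{J\varepsilon^2}\Bigr)^J\Bigr\rceil.
\end{equation}
Each strategy calls the response map once per round. For fixed $J$ and
$\varepsilon$, its remaining work per round is polynomially many arithmetic
operations and norm evaluations.

\paragraph{Example: ordered actions.}
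Suppose the learner mixes over $n$ ordered prices, and the loss is the largest
violation among a family of objectives. For each outcome, let each objective
be bounded by one and have total variation at most one as a function of the
price. Summation by parts and Doob's inequality give $\beta_J=O(J^{-1/2})$.
Every approachable target is then approached in
$(\log n)^{O(1/\varepsilon^2)}$ rounds, however many outcomes and objectives
there are.

\paragraph{Example: calibration.}
Let $\cY=\Delta_d$, and let actions be finitely supported distributions $\mu$
over forecasts $p\in\Delta_d$. Measure the payoff
$\kappa(\mu,y)=(\mu(p)(y-p))_p$ by summing, over $p$, the largest error on a
class of events of VC dimension $V\ge1$. With $S=\{0\}$ and $b(y)=\delta_y$,
the loss is the average calibration error. The VC inequality gives
$\alpha_J=O(\sqrt{V/J})$, so
\[
 \bigl(4+(\log d)/V\bigr)^{O(V/\varepsilon^2)}
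\]
rounds suffice. For Kolmogorov distance this is
$(\log d)^{O(1/\varepsilon^2)}$. In contrast, every algorithm whose forecasts
are averages of past outcomes, including that of~\cite{FM26}, has error one on
each later round of the sequence $1,2,\dots,d$.

\section{Harmonic Replay Without Ladders}\label{sec:ladder}

We use the algorithm of~\cite{FM26} with weights that are constant on octaves.
Fix $R\ge1$, and set $y_s$ to an arbitrary point of $Y$ for $s\le0$. Define
\begin{equation}\label{eq:harmonic}
 h_u=\frac1R\sum_{k=0}^{R-1}2^{-k}\one[1\le u\le2^k],\quad
 p_s=\sum_uh_uy_{s+1-u},\quad b_s=b(p_s),\quad x_t=\sum_uh_ub_{t-u}.
\end{equation}

\begin{theorem}\label{thm:ladder}
Let $0<\theta\le1$, and suppose there is no $\theta$-ladder of length $\ell$.
For some $R=R(\ell,\theta)$, algorithm~\eqref{eq:harmonic} satisfies
$\Loss_T\le8\theta+5\cdot2^R/T$ on every instance.
\end{theorem}

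The following lemma is a known consequence of the Shelah--Hodges relation
between ladders and trees~\cite{Hod97,ALMM19,JKT20,DG22} and the covering
argument of~\cite{BPS09,RST15}. We prove the form that we need.

\begin{lemma}\label{lem:stable}
Under the same hypothesis, there is $R=R(\ell,\theta)$ such that
\[
 \E\sup_{y\in\cY}\frac1R\sum_{i=1}^R\epsilon_iW(x_i,y)\le4\theta
\]
whenever $W$ is a test and each $x_i\in\cX$ is a function of
$\epsilon_1,\dots,\epsilon_{i-1}$.
\end{lemma}

\begin{proof}
Partition $[-1,1]$ into $m=\lceil2/\theta\rceil$ intervals, called bins, of
length at most $\theta$. A \emph{separated tree} is a complete binary tree
with leaves labeled by outcomes and internal nodes labeled by pairs $(x,c)$.
We require $W(x,y)\le c-2\theta$ at the leaves below the node's left child, and
$W(x,y)\ge c+2\theta$ at those below its right child.

\textbf{Separated trees have depth less than $L=(2m)^{2m\ell}$.}
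Color the internal nodes of a tree of depth $d_1+\dots+d_m$ with $m$ colors.
For some $i$, there is an embedded complete subtree of depth $d_i$ in color
$i$. This follows by induction, applied to both children of the root after
decreasing the $d_i$ of the root's color.

Given a separated tree of depth $2md$, choose a leaf label $y_1$. Color each
node $(x,c)$ by the bin of $W(x,y_1)$. Take a monochromatic subtree of depth
$d+1$, with bin $Q_1$ and root action $x_1$. On one side of this root, the
values of $W(x_1,\cdot)$ are either all at least $\theta$ above $Q_1$ or all at
least $\theta$ below it. Continue in that side, which has depth $d$.

From depth $L$ we obtain $2m\ell$ steps, and $\ell$ of them share a bin $Q$ and
a direction. Among these, $W(x_j,y_i)\in Q$ for $i\le j$. For $i>j$, the value
is at least $\theta$ away from $Q$ in the common direction. This is a
$\theta$-ladder for $W$ or $-W$, a contradiction.

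\textbf{A small family of predictors.}
The \emph{rank} of a nonempty set $U\subseteq\cY$ is the largest depth of a
separated tree with leaves in $U$. Given $x$, put
$U_Q=\{y\in U:W(x,y)\in Q\}$. Two bins for which $U_Q$ has the same rank as $U$
are at distance less than $4\theta$. All such bins therefore lie within
$3\theta$ of one number in $[-1,1]$.

Start with $U=\cY$ and predict this number for $W(x_i,y)$. If the error exceeds
$3\theta$, correct the prediction to the true bin $Q$ and replace $U$ by $U_Q$.
Each correction lowers the rank. Listing the possible times and bins of the
corrections gives at most $(1+mR)^L$ predictable sequences in $[-1,1]^R$. For
every $y$ and every realization of the signs, one of them is uniformly within
$3\theta$ of $(W(x_i,y))_i$. The subgaussian maximal inequality bounds the
expectation by $3\theta+\sqrt{2L\ln(1+mR)/R}$. This is at most $4\theta$ for
large $R$.
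\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Fix a transcript, extend it arbitrarily beyond $T$, and fix a test $W$. Put
\[
 d_k(s)=2^{-k}\sum_{u=1}^{2^k}\bigl(W(b_s,y_{s+u})-W(b_s,y_{s+1-u})\bigr).
\]
For $r\in[T]$, choose a uniform round $t\in\{r+1,\dots,r+2^R\}$ by repeated
halving, with sign $+1$ selecting the later half. When the current block has
length $2^{k+1}$, let $s_k$ be the last round of its earlier half. The next
sign times $W(b_{s_k},y_t)$ has conditional expectation $d_k(s_k)/2$.
Lemma~\ref{lem:stable} therefore gives $\frac1R\sum_k\E\,d_k(s_k)\le8\theta$.

The offset $s_k-r$ lies in $[1,2^R]$, and its law does not depend on $r$.
Summing over $r$ and using $|d_k|\le2$ yields
\[
 \sum_{s=1}^T\Bigl(\sum_uh_uW(b_s,y_{s+u})-W(b_s,p_s)\Bigr)
 =\frac1R\sum_k\sum_{s=1}^Td_k(s)\le8\theta T+4\cdot2^R.
\]
The sum $\sum_{s=1}^T\sum_uh_uW(b_s,y_{s+u})$ differs from
$\sum_{t=1}^TW(x_t,y_t)$ by at most $2^R$. Since $W$ was arbitrary, the average
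payoff is within $8\theta+5\cdot2^R/T$ of
$\frac1T\sum_s\kappa(b_s,p_s)\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}(i)]
Put $\theta=\varepsilon/16$. Since $J>D(\theta)$, either
$\min\{\alpha_J,\beta_J\}<\theta$ or there is no $\theta$-ladder of length $J$.
Apply~\eqref{eq:horizon} in the first case and Theorem~\ref{thm:ladder} in the
second.
\end{proof}

\section{A Universal Obstruction}\label{sec:lower}

We now prove Theorem~\ref{thm:quant}(ii). First we show that an approximate
copy of the guessing game~\eqref{eq:guess} is hard. Then we find such a copy
whenever $D(\theta)$ is large.

\subsection{The Guessing Game}

Let $\Lambda=[N]\times\{\pm1\}$. For a secret $\sigma\in\{\pm1\}^N$, let
$\chi_\sigma(i,a)=\one[a\ne\sigma_i]$ indicate the wrong labels. Let $M$ be any
$N\times N$ matrix with
\begin{equation}\label{eq:M}
 M_{ij}\in[-2,0]\quad(i\le j),\qquad M_{ij}\in[\theta,2]\quad(i>j).
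\end{equation}

\begin{lemma}\label{lem:guess}
Let $x_{j,a'}\in\cX$ and $y_{i,a}\in\cY$ be indexed by $\Lambda$, and let
$\rho>0$. Suppose that every secret $\sigma$ has a test $W_\sigma$ and a number
$c_\sigma$ such that $G_\sigma=(W_\sigma-c_\sigma)/\rho$ satisfies
\begin{equation}\label{eq:copy}
 \Bigl|G_\sigma(x_{j,a'},y_{i,a})
  -\Bigl(M_{ij}+6\chi_\sigma(j,a')-\frac{48}\theta\chi_\sigma(i,a)\Bigr)\Bigr|
 \le\frac\theta8
\end{equation}
for all labels. Then on some instance of size $2N$, an oblivious adversary
forces $\E\,\Loss_T\ge\rho\theta/2$ for all $T\le N$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the convex hulls of these points.

\textbf{The target.}
For each $y\in Y$, fix a distribution $w$ on $\Lambda$ representing it. With
$\gamma=\theta/8$, split off the top $\gamma$-fraction of its mass. That is,
write $w=\gamma w'+(1-\gamma)w''$, where every index $i$ in the support of
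$w''$ is at most every index $j$ in the support of $w'$. Let $b(y)\in X$ be the
action with weights $w'$, and let $S=\conv\{\kappa(b(y),y):y\in Y\}$.

Under $w\otimes w'$, the mean of $M_{ij}$ is at most $2\gamma$. Also
$\E_{w'}\chi_\sigma\le\gamma^{-1}\E_w\chi_\sigma$, so the two indicator terms
in~\eqref{eq:copy} have nonpositive total mean. Thus
$G_\sigma\le2\gamma+\theta/8=3\theta/8$ on $S$, for every $\sigma$.

\textbf{The adversary.}
Choose $\sigma$ uniformly and play $y_t=y_{t,\sigma_t}$. Write $x_t$ as a
distribution over labels $(j,a')$. It is independent of
$\sigma_t,\dots,\sigma_N$. A label with $j<t$ has $M_{tj}\ge\theta$. A label
with $j\ge t$ is wrong with conditional probability $1/2$, so
$M_{tj}+6\chi_\sigma(j,a')$ has conditional mean at least $1\ge\theta$. The
outcome label is never wrong. Hence $\E\,G_\sigma(x_t,y_t)\ge7\theta/8$ on
every round. Since $\|W_\sigma\|\le1$, the expected distance to $S$ is at least
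$\rho(7\theta/8-3\theta/8)$.
\end{proof}

\subsection{Isolating the Witnesses}

Call vectors $e_1,\dots,e_m\in E$ \emph{$\tau$-independent} if
$\|\sum_ia_ie_i\|\ge\tau\sum_i|a_i|$ for all real $a_i$. We use Elton's
theorem~\cite{Elt83} in the form proved by Mendelson and
Vershynin~\cite{MV03}.

\begin{theorem}[Elton; Mendelson--Vershynin]\label{thm:elton}
There is an absolute constant $c_1\in(0,1)$ with the following property. If
$\|e_i\|\le1$ and $\E\|\sum_{i=1}^m\epsilon_ie_i\|\ge\theta m$, then at least
$c_1\theta^2m$ of the vectors form a $c_1\theta$-independent family.
\end{theorem}

Tests can realize every sign pattern on an independent family, but they may
behave arbitrarily elsewhere. The next lemma makes them nearly vanish on any
prescribed small set.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $e_1,\dots,e_m$ be $\tau$-independent, let $H$ be a finite subset of the
unit ball of $E$, and let $0<\xi<1$. Suppose
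$m\ge10\,(r+|H|\log_2(2/\xi))$. Then there is $I\subseteq[m]$ with $|I|=r$ such
that, for every $I'\subseteq I$, some test $U$ satisfies
\[
 U(e_i)=\tau\one[i\in I']\quad(i\in I),\qquad |U(v)|\le\xi\quad(v\in H).
\]
\end{lemma}

\begin{proof}
By Hahn--Banach, each $\epsilon\in\{\pm1\}^m$ has a test $U_\epsilon$ with
$U_\epsilon(e_i)=\tau\epsilon_i$ for all $i$. By pigeonhole, at least
$2^m(2/\xi)^{-|H|}\ge2^{0.9m}$ of these tests agree to within $2\xi$ at each
point of $H$. This exceeds $\sum_{i<r}\binom mi$, because $r\le m/10$. By the
Sauer--Shelah lemma, their sign patterns shatter a set $I$ of size $r$. Among
these tests, choose one whose positive set in $I$ is $I'$, and one that is
negative throughout $I$. Let $U$ be half their difference.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:quant}(ii)}

\paragraph{Proof idea.}
A large $\alpha_D$ supplies outcomes that are distinguishable at one action
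$x^*$. A large $\beta_D$ supplies actions that are distinguishable at one
outcome $y^*$. We know nothing about how these points interact with one another
or with the ladder. We therefore work close to $(x^*,y^*)$, where the first two
witnesses act at first order and the ladder acts at second order. Suitable
mixture weights put the three desired effects at the same order and every
other interaction at a higher one.

\begin{proof}
All implicit constants are absolute. Set $\delta=c_2\theta^3$ for a small
constant $c_2$, and set $\xi=\delta^3$. By choosing $c_0$ small in terms of
$c_2$, we may fix a finite $D\le D(\theta)$ that exceeds any required constant
multiple of $N\xi^{-2}$.

\textbf{Three families.}
Since $\alpha_D,\beta_D\ge\theta$, Theorem~\ref{thm:elton} gives
$\tau=c_1\theta/2$ and the following objects:
\begin{itemize}
\item an action $x^*$ and $\Omega(\theta^2D)$ outcomes $y'$ for which the
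vectors $\kappa(x^*,y')$ are $\tau$-independent;
\item an outcome $y^*$ and $\Omega(\theta^2D)$ actions $x'$ for which the
vectors $\kappa(x',y^*)$ are $\tau$-independent.
\end{itemize}
We also have a $\theta$-ladder $(\bar x_i,\bar y_i)_{i\le D}$, with test $W^*$
and threshold $c$. Since $D\ge2$, we have $|c|\le1$.

By pigeonhole, pass to subfamilies so that $W^*(x^*,\cdot)$ varies by at most
$\xi$ over the points $y'$, and by at most $\xi$ over the points $\bar y_i$.
Arrange the same for $W^*(\cdot,y^*)$ over the points $x'$ and over the points
$\bar x_j$. This leaves $\Omega(\xi\theta^2D)$ points in each independent
family and $\Omega(\xi^2D)$ rungs of the ladder. Keep $N$ rungs, renumbered in
order. Then $M_{ij}=W^*(\bar x_j,\bar y_i)-c$ satisfies~\eqref{eq:M}.

\textbf{Two applications of isolation.}
Let $H_0$ consist of the vectors $\kappa(x^*,\bar y_i)$ and
$\kappa(\bar x_j,y^*)$, so $|H_0|\le2N$. Keep
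$\lceil60N\log_2(2/\xi)\rceil$ of the actions $x'$. Apply
Lemma~\ref{lem:isolate} to the vectors $\kappa(x^*,y')$, with $r=2N$ and with
$H$ consisting of $H_0$ and the retained vectors $\kappa(x',y^*)$. This
requires $O(N\log^2(2/\xi))$ outcomes, which we have. Call the selected
outcomes $y'_{i,a}$, for $(i,a)\in\Lambda$.

Apply the lemma again to the retained vectors $\kappa(x',y^*)$, with $r=2N$
and with $H$ consisting of $H_0$ and the $2N$ vectors $\kappa(x^*,y'_{i,a})$.
Call the selected actions $x'_{j,a'}$. For every $\sigma$, we now have tests
$U_\sigma,V_\sigma$ of magnitude at most $\xi$ on $H_0$ such that
\begin{equation}\label{eq:UV}
\begin{aligned}
 U_\sigma(x^*,y'_{i,a})&=\tau\chi_\sigma(i,a),&
 |U_\sigma(x'_{j,a'},y^*)|&\le\xi,\\
 V_\sigma(x'_{j,a'},y^*)&=\tau\chi_\sigma(j,a'),\qquad&
 |V_\sigma(x^*,y'_{i,a})|&\le\xi.
\end{aligned}
\end{equation}

\textbf{Mixing.}
Define the convex combinations
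\[
 x_{j,a'}=(1-\delta^2-\delta^3)x^*+\delta^2\bar x_j+\delta^3x'_{j,a'},\qquad
 y_{i,a}=(1-\delta^2-\delta^3)y^*+\delta^2\bar y_i+\delta^3y'_{i,a}.
\]
For a test $W$, put
$\partial W(x,y)=W(x,y)-W(x^*,y)-W(x,y^*)+W(x^*,y^*)$. This function is
biaffine and bounded by $4$, and it vanishes when $x=x^*$ or $y=y^*$. Writing
$\mathrm{const}$ for any quantity independent of the labels, we obtain
\[
\begin{aligned}
 W(x_{j,a'},y_{i,a})=\mathrm{const}
 &+\delta^2\bigl[W(x^*,\bar y_i)+W(\bar x_j,y^*)\bigr]\\
 &+\delta^3\bigl[W(x^*,y'_{i,a})+W(x'_{j,a'},y^*)\bigr]
  +\delta^4\,\partial W(\bar x_j,\bar y_i)+O(\delta^5).
\end{aligned}
\]
For $W^*$, both brackets are constant up to $O(\xi)$, and
$\partial W^*(\bar x_j,\bar y_i)=M_{ij}+\mathrm{const}+O(\xi)$. For $U_\sigma$
and $V_\sigma$, the first bracket is $O(\xi)$ and the second is given
by~\eqref{eq:UV}. Since $\xi=\delta^3$,
\[
\begin{aligned}
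 W^*(x_{j,a'},y_{i,a})&=\mathrm{const}+\delta^4M_{ij}+O(\delta^5),\\
 U_\sigma(x_{j,a'},y_{i,a})
   &=\mathrm{const}+\delta^3\tau\chi_\sigma(i,a)+O(\delta^4),\\
 V_\sigma(x_{j,a'},y_{i,a})
   &=\mathrm{const}+\delta^3\tau\chi_\sigma(j,a')+O(\delta^4).
\end{aligned}
\]
Finally, set
\[
 W_\sigma=\frac12\Bigl(W^*+\frac{6\delta}\tau V_\sigma
                 -\frac{48\delta}{\tau\theta}U_\sigma\Bigr),
 \qquad \rho=\frac{\delta^4}2.
\]
We have $\delta/(\tau\theta)=O(c_2\theta)$. For small $c_2$, it follows that
$\|W_\sigma\|\le1$. It also follows that the error in~\eqref{eq:copy}, which is
$O(\delta/(\tau\theta))$, is at most $\theta/8$. Lemma~\ref{lem:guess} gives
expected loss at least $\delta^4\theta/4\ge c_0\theta^{13}$.
\end{proof}

\section{A Trichotomy for the Response Formulation}\label{sec:response}

Every pair of convex sets $\cX,\cY$ has a \emph{universal game}. Its payoff
$\kappa(x,y)$ is evaluation at $(x,y)$, viewed as a functional on the bounded
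biaffine functions with the supremum norm. Its tests give exactly the biaffine
functions bounded by one. In finite dimension, this is the tensor payoff and
norm of~\cite[Section~5]{FM26}, with constant coordinates appended. Here the
fast case of Theorem~\ref{thm:main} splits in two.

\begin{theorem}[Trichotomy]\label{thm:tri}
In the universal game on $\cX\times\cY$, for every sufficiently small fixed
$\varepsilon>0$,
\[
 \Hor(n,\varepsilon)=
 \begin{cases}
  O(1)&\text{if (L) holds},\\
  (\log n)^{\Theta(1)}&\text{if (L) fails, but (O) or (A) holds},\\
  n^{\Theta(1)}&\text{otherwise}.
 \end{cases}
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:ladder}, it remains to prove an
$\Omega(\log n)$ lower bound when $\theta$-ladders of every length exist. We
embed the problem of learning thresholds.

Put $\eta=\theta/100$. In a sufficiently long ladder, color each pair $i<j$ by
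$W(x_j,y_i)$ and $W(x_i,y_j)$, rounded down and up respectively to multiples of
$\eta$. Apply Ramsey's theorem, and take outcomes and actions from alternate
indices of a homogeneous set. For any $N$, this gives $2N$ pairs and numbers
$a$ and $\Delta\ge\theta$ with
\[
 \bigl|W(x_j,y_i)-a-\Delta\one[i>j]\bigr|\le\eta\qquad(i,j\le2N).
\]
Use the actions $\widetilde x_j=(x_j+x_{2N+1-j})/2$, for $j\in[N]$, and all
$2N$ outcomes. For $2\le i\le N$, up to error $\eta$,
\[
 W(\widetilde x_j,y_i)=a+\tfrac\Delta2\one[j<i],\qquad
 W(\widetilde x_j,y_{2N+2-i})=a+\tfrac\Delta2+\tfrac\Delta2\one[j\ge i].
\]
Let $b(y)$ minimize $W(\cdot,y)$ over these actions, and let $S$ be the convex
hull of the response payoffs. Each function
$\frac12(W(x,y)-W(\widetilde x_j,y))$ is a test and is nonpositive on $S$.

Take $N=2^T$. On each round, the adversary bisects the current interval of
indices, penalizes a uniformly random side, and keeps the other side. One index
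is never penalized, whereas the learner is penalized with probability $1/2$ on
each round. The test for that index gives
$\E\,\Loss_T\ge\Delta/8-\eta>\theta/10$.
\end{proof}

When $\cX$ and $\cY$ are the unit balls of Banach spaces, conditions (O) and
(A) say that the outcome space and the action space, respectively, have
nontrivial Rademacher type~\cite{Pis73}. All three cases occur. Pairs of cubes
have bounded horizon by~\cite{FM26}. The pair $(\ell_1,\ell_\infty)$ has
polynomial horizon. Finally, let $Z$ be a nonreflexive space of
type~$2$~\cite{Jam78}. Its duality pairing has an infinite ladder by James's
characterization of reflexivity~\cite{Jam64}. The horizon of $(Z^*,Z)$ is
therefore polylogarithmic and unbounded.

\appendix
\section{The Exponent in the Polylogarithmic Regime}\label{app:sharp}

The construction below uses randomly labeled trees and a fresh test for each
round, as in the calibration lower bounds of Peng, Zou, and Tang
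(see~\cite{Pen25,Tan26}). We encode the labels so that the tests have small VC
dimension.

\begin{proposition}\label{prop:sharp}
For every integer $V\ge1$, there is a game with $D(\theta)=O(V/\theta^2)$ for
all $\theta$, and with $\Hor(n,1/4)\ge(c\log n/V^2)^V$ for all large $n$. Here
$c>0$ is absolute.
\end{proposition}

\begin{proof}
Let $\Sigma$ be an alphabet of size $30$, and let $\Omega$ be the set of
$V$-tuples of finite words over $\Sigma$. For $a\in\Omega$ and
$\zeta\in\Sigma^V$, define
\[
 A_{a,\zeta}=\{\omega\in\Omega:\text{for some $k$, }\omega_{<k}=a_{<k}
   \text{ and $a_k\zeta_k$ is a prefix of }\omega_k\}.
\]
Consider the calibration game of Section~\ref{sec:alg} for these events, with
finitely supported distributions on $\Omega$ as outcomes.

\textbf{The VC dimension.}
Fix $q$ points of $\Omega$. Let $k\le V$ be largest such that one of them
agrees with $a$ before coordinate $k$. The trace of $A_{a,\zeta}$ is determined
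by $k$, that point, $\zeta$, and the set of points whose $k$th word extends
$a_k\zeta_k$. Sets of the last kind form a laminar family, so there are at most
$2q$ of them. This gives at most $2q^2V30^V$ traces. The VC dimension is
therefore $O(V)$, and $D(\theta)=O(V/\theta^2)$.

\textbf{The instance.}
Restrict to words of length less than $B$, where $B\ge2$. Restrict forecasts to
empirical distributions of $CV$ points. For a large constant $C$, the VC
inequality shows that every outcome is within $1/10$ of such a forecast. The
ball of radius $1/10$ is then a valid target. The size $n$ of this instance
satisfies $\log n=O(BV^2)$.

\textbf{The adversary.}
Write $t\in\{0,\dots,B^V-1\}$ in base $B$ as $t_1\cdots t_V$. Give each nonempty
digit string $u$ an independent uniform letter $\zeta_u$. Let the $k$th word of
$\omega^t$ list the letters $\zeta_{t_1\cdots t_{k-1}i}$ for $0\le i<t_k$. Play
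$\omega^1,\dots,\omega^T$, where $T=B^V-1$.

Let $A_t$ be the event given by $a=\omega^{t-1}$ and the letters of the $V$
prefixes of $t-1$. It contains $\omega^t,\dots,\omega^T$. None of these $V$
letters is revealed before round $t$. A given $\omega$ can enter $A_t$ only
through the first coordinate at which it differs from $a$. Thus, conditionally
on the past, every forecast $p$ has $\E\,p(A_t)\le1/30$, and
$p(A_t)>1/2$ with probability at most $1/15$.

Let $m_p$ be the total weight placed on $p$. Let $m'_p$ be its weight before
the first round with $p(A_t)\le1/2$, or all of its weight if there is no such
round. Testing with that event shows that $p$ contributes error at least
$(m_p-m'_p)/2-m'_p$. Since $\E\sum_pm'_p\le T/15$, the expected average
calibration error is at least $2/5$. Hence $\E\,\Loss_T\ge3/10$, and
$\Hor(n,1/4)\ge B^V$.
\end{proof}

\end{document}
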